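# Cyclic coordinate updates with infinitely many blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a cyclic coordinate-update sweep through infinitely many orthogonal blocks of a Hilbert space, with stepsize $w_j\in[0,1]$ on the $j$th block, converges for every nonexpansive mapping and every starting point if and only if $\sum_j e^{-\pi/w_j}<\infty$. For any number of blocks, the worst factor by which a sweep can enlarge the distance to a fixed point lies between two exponentials of this sum. We then extend a weak convergence theorem of Peng and Xu to infinitely many blocks, for stepsizes $\alpha_kw_j$ and for starting points at finite $(1/w_j)$-weighted distance from a fixed point. These weights are optimal, and no array of stepsizes in $[0,1]$ fixed in advance works for all mappings and all starting points.

*2020 Mathematics Subject Classification.* 47J26, 47H09, 65J15, 15A60.

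*Key words and phrases.* Nonexpansive mapping, cyclic coordinate update, triangular truncation, Hilbert transform, arithmetic-geometric mean.

## 1. Introduction

Let $T$ be a nonexpansive self-mapping of a real Hilbert space $H$ and put $S=I-T$, so that $\mathrm{Fix}(T)$ is the set of zeros of $S$. Suppose that $H$ is an orthogonal sum of nonzero closed subspaces,
$$H=\bigoplus_{j=1}^m H_j. \tag{1.1}$$
Write $P_j$ for the projection onto $H_j$, and $S_j=P_jS$. For finite $m$, Chow, Wu and Yin [4] studied the cyclic coordinate-update algorithm
$$x^{k+1}=(I-\alpha_kS_m)\cdots(I-\alpha_kS_1)x^k \tag{1.2}$$
and obtained weak convergence for $\alpha_k=k^{-1/2}$. Peng and Xu enlarged the class of admissible stepsizes as follows.

**Theorem 1.1.** [13, Theorem 3.3] *Let $m<\infty$ and $\mathrm{Fix}(T)\ne\emptyset$, and let $\alpha_k\in(0,1)$ satisfy*
$$\sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^3<\infty. \tag{1.3}$$
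*Then the iterates (1.2) converge weakly to a fixed point of $T$.*

The proof compares a sweep with a Krasnoselskii–Mann step, and the constant $c_m$ in the comparison [13, (3.14)] is exponential in $m$. It therefore says nothing about the coordinates given by an orthonormal basis of an infinite-dimensional space. Indeed, when $m=\infty$ there is a question that precedes convergence of the algorithm: *for which stepsizes does a single sweep end at a point of $H$?*

We answer this question completely. Give the $j$th block its own stepsize $w_j\in[0,1]$ and set
$$Z(w)=\sum_{j=1}^m e^{-\pi/w_j}\qquad(e^{-\pi/0}:=0). \tag{1.4}$$
Theorem 3.3 states that the sweep converges for all nonexpansive $T$ and all starting points exactly when $Z(w)<\infty$. No monotonicity of $(w_j)$ is assumed, and the order of the blocks plays no role. The same theorem places the worst-case amplification of a sweep between $\frac15e^{Z(w)/e}$ and $3e^{CZ(w)}$, with $C$ absolute. For $m$ equal stepsizes $\alpha$, the amplification is $\lambda^{m+o(m)}$, where the arithmetic-geometric mean of $\lambda-1$ and $\lambda+1$ is $\alpha$ (Theorem 3.5).

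In Section 4 we extend Theorem 1.1 to $m=\infty$. The stepsizes are $\alpha_kw_j$, with $w_j>0$, $Z(w)<\infty$ and (1.3), and we assume that $\sum_j\|P_j(x^0-x^*)\|^2/w_j<\infty$ for some fixed point $x^*$. We also show that the weights $1/w_j$ cannot be lowered, and that some restriction on $x^0$ is unavoidable for stepsizes fixed in advance.

The closest earlier work concerns triangular truncation. On $m\times m$ matrices this operation has norm of order $\log m$ [9], and in fact asymptotic to $\pi^{-1}\log m$ [1]; see [2, 6] for infinite matrices. The logarithmic bound was applied to SOR by Oswald [12], and to coordinate descent on quadratics by Sun and Hong [15]. These arguments require linearity. For nonlinear Lipschitz operators, the bound of Song and Diakonikolas [14] loses a factor $\sqrt m$. Even in the linear case, a large triangular part does not by itself make a sweep unstable, because the sweep involves the inverse of a unipotent matrix. Infinite splittings were studied by Griebel and Oswald [7] for symmetric coercive linear problems, with greedy or random selection. We know of no earlier criterion for infinite cyclic sweeps of nonexpansive mappings, even linear ones.

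Several tools below are borrowed. Our counterexample is a nonuniform version of the Hilbert matrix, the classical example for triangular truncation. Testing a nonlinear mapping against diagonally dominant matrices is in the spirit of Zames and Falb [16]. Square roots of such matrices are treated in [10], and the integral formula used in Lemma 2.4 goes back to Coulson [5].

## 2. Preliminaries

Two known lemmas will be used in Section 4.

**Lemma 2.1.** [13, Lemma 3.4] *If $\alpha_k,\beta_k\ge0$, $\sum\alpha_k=\infty$, $\sum\alpha_k\beta_k<\infty$ and $|\beta_{k+1}-\beta_k|=O(\alpha_k)$, then $\beta_k\to0$.*

**Lemma 2.2.** ([11]; see [13, Lemmas 2.2 and 2.3]) *Let $U$ be a nonexpansive self-mapping of a Hilbert space with $\mathrm{Fix}(U)\neq\emptyset$. If $\|x^k-Ux^k\|\to0$ and $\lim_k\|x^k-u\|$ exists for each $u\in\mathrm{Fix}(U)$, then $(x^k)$ converges weakly to a point of $\mathrm{Fix}(U)$.*

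### 2.1. Sweeps

From now on $1\le m\le\infty$ in (1.1). The *sweep* from $x\in H$ with stepsizes $w_j\in[0,1]$ is the sequence
$$z_0=x,\qquad z_j=z_{j-1}+d_j,\qquad d_j=-w_jS_jz_{j-1}\in H_j .$$
The increments are orthogonal, so
$$\|z_n-z_l\|^2=\sum_{l<j\le n}\|d_j\|^2. \tag{2.1}$$
Hence, for $m=\infty$, either $(z_n)$ converges in norm or $\|z_n\|\to\infty$. We denote the limit, or the last term when $m<\infty$, by $E^wx$. Since $P_jz_{j-1}=P_jz_l$ for $l<j$, we have
$$d_j=w_jP_j\bigl(-Sz_l+Tz_{j-1}-Tz_l\bigr),\qquad l<j. \tag{2.2}$$
Indices with $w_j=0$ are omitted from all sums involving $1/w_j$.

The *amplification* of the sweep is
$$A(w)=\sup\frac{\|E^wx-x^*\|}{\|x-x^*\|}.$$
The supremum is over nonexpansive $T$, $x^*\in\mathrm{Fix}(T)$ and $x\ne x^*$, and a divergent sweep counts as $\infty$. Taking $T=I$ shows that $A(w)\ge1$. Recall also that $S$ is $2$-Lipschitz and that
$$\langle Sx-Sy,x-y\rangle\ge\tfrac12\|Sx-Sy\|^2. \tag{2.3}$$

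### 2.2. Triangular matrices

For $a,b\in[0,\infty)^n$, let $V(a,b)$ be the $n\times n$ matrix with entries $a_ib_j$ for $j<i$ and $0$ for $j\geq i$. We write $\|\cdot\|_1$ for the trace norm. The first lemma reduces the nonlinear term in (2.2) to this matrix without any loss.

**Lemma 2.3.** *Let $v_1,\dots,v_n$ be pairwise orthogonal vectors with $\|v_i\|=a_i$. Let $y_0,\dots,y_{n-1}$ satisfy $\|y_i-y_l\|^2\le\sum_{l<j\le i}b_j^2$ for $l<i$. Then*
$$\sum_{i=1}^n\langle v_i,y_{i-1}-y_0\rangle\le\|V(a,b)\|_1 .$$

*Proof.* We may take $n\ge2$ and $y_0=0$. Below, $i$ and $l$ range over $1,\dots,n-1$. Write $v_{i+1}=a_{i+1}\varepsilon_i$ with orthonormal $\varepsilon_i$, enlarging the space if necessary. We must bound $\sum_ia_{i+1}\langle\varepsilon_i,y_i\rangle$. The hypothesis survives an increase of $b$, so by continuity we may assume that all $a_i,b_i$ are positive.

Put $t_i=b_1^2+\dots+b_i^2$, $G=(\min\{t_i,t_l\})$, $D=\mathrm{diag}(a_2,\dots,a_n)$ and $B=(DGD)^{1/2}$. Deleting the zero first row and the zero last column of $V(a,b)$ leaves a matrix $V'$ with $V'V'^{\top}=DGD$. Thus $\operatorname{tr}B=\|V(a,b)\|_1$. Let $M=DB^{-1}D$. Expanding
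$$0\le\sum_i\Bigl\|\sum_l(B^{1/2})_{il}\,\varepsilon_l-\sum_l(B^{-1/2}D)_{il}\,y_l\Bigr\|^2$$
gives
$$2\sum_ia_{i+1}\langle\varepsilon_i,y_i\rangle\le\operatorname{tr}B+\sum_{i,l}M_{il}\langle y_i,y_l\rangle. \tag{2.4}$$

The matrix $G^{-1}$ represents the quadratic form $\sum_i(\xi_i-\xi_{i-1})^2/b_i^2$ with $\xi_0=0$. It therefore has nonpositive off-diagonal entries and nonnegative row sums. For large $c$, the matrix $\Pi=I-c^{-1}D^{-2}G^{-1}$ has nonnegative entries and row sums at most $1$, and $D\Pi D^{-1}=I-c^{-1}B^{-2}$ has spectrum in $(0,1)$. Write $\sqrt{1-s}=1-\sum_{r\ge1}\gamma_rs^r$, where $\gamma_r>0$ and $\sum\gamma_r=1$. Then
$$M=\sqrt c\,D^2\Bigl(I-\sum_{r\ge1}\gamma_r\Pi^r\Bigr).$$
So the symmetric matrix $M$ also has nonpositive off-diagonal entries and nonnegative row sums $\mu_i$. Consequently
$$\begin{aligned}\sum_{i,l}M_{il}\langle y_i,y_l\rangle&=\sum_{l<i}|M_{il}|\,\|y_i-y_l\|^2+\sum_i\mu_i\|y_i\|^2\\&\le\sum_{l<i}|M_{il}|(t_i-t_l)+\sum_i\mu_it_i=\operatorname{tr}(MG)=\operatorname{tr}B .\end{aligned}$$
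Inserting this in (2.4) proves the lemma. □

The sum (1.4) enters through the next estimate.

**Lemma 2.4.** *Let $w_1,\dots,w_n\in[0,1]$ and $0<\sum_{j\le n}e^{-\pi/w_j}\le Z$. If $a_j=0$ whenever $w_j=0$, then*
$$\|V(a,a)\|_1\le\sum_j\frac{a_j^2}{w_j}+\Bigl(2+\frac{\log Z}{\pi}\Bigr)\sum_ja_j^2 .$$

*Proof.* By homogeneity we may assume that the numbers $p_j=a_j^2$ sum to $1$. Put $h=\sum p_j\log(1/p_j)$, $V=V(a,a)$ and $K=V-V^\top$. Since $V+V^\top=aa^\top-\mathrm{diag}(p)$ has trace norm at most $2$,
$$\|V\|_1\le1+\tfrac12\|K\|_1.$$
Let $\pm\sqrt{-1}\,\kappa_r$, with $\kappa_r>0$, be the nonzero eigenvalues of $K$. Then $\det(I+tK)=\prod_r(1+t^2\kappa_r^2)$, and so
$$\tfrac12\|K\|_1=\sum_r\kappa_r=\frac1\pi\int_0^\infty\log\det(I+tK)\,\frac{dt}{t^2}.$$
The matrix $(\operatorname{sgn}(i-j))$ has determinant $1$ in even order and $0$ in odd order. Expanding in principal minors, we get, for $t\geq 0$,
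$$\det(I+tK)=\sum_{|J|\text{ even}}t^{|J|}\prod_{j\in J}p_j\le\min\Bigl\{\cosh t,\ \prod_j(1+tp_j)\Bigr\}.$$
On $(0,1)$ we use $\log\cosh t\le t^2/2$. On $(1,\infty)$ we use, for $0<p\le1$,
$$\int_1^\infty\log(1+tp)\,\frac{dt}{t^2}=p\log\frac1p+(1+p)\log(1+p)\le p\log\frac1p+2p\log2 .$$
Thus $\frac12\|K\|_1\le(h+\frac12+2\log2)/\pi$, and $\|V\|_1\le2+h/\pi$. Finally, Jensen's inequality gives
$$h-\pi\sum_j\frac{p_j}{w_j}=\sum_{p_j>0}p_j\log\frac{e^{-\pi/w_j}}{p_j}\le\log Z. \qquad\square$$

## 3. A criterion for the convergence of a sweep

We first show that a run of blocks contributing little to $Z(w)$ moves the point no farther than one short step.

**Lemma 3.1.** *Let $T$ be nonexpansive, $l<n$ and $\beta>0$. If $\sum_{l<j\le n}e^{-\pi/w_j}\le e^{-\pi(2+\beta)}$, then $\|z_n-z_l\|\le\|Sz_l\|/\beta$.*

*Proof.* We may assume that $z_n\neq z_l$. Let $b=(\|d_j\|)_{l<j\le n}$. Take the inner product of (2.2) with $d_j/w_j$ and sum over $j$. By (2.1), Lemma 2.3 applies to $v_i=d_{l+i}$ and $y_i=Tz_{l+i}$, and we obtain
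$$\sum_{l<j\le n}\frac{\|d_j\|^2}{w_j}\le\|z_n-z_l\|\,\|Sz_l\|+\|V(b,b)\|_1. \tag{3.1}$$
By Lemma 2.4, the last term is at most the left-hand side minus $\beta\|z_n-z_l\|^2$. □

For the converse, we represent the $j$th block by an interval of length $e^{-\pi/w_j}$.

**Lemma 3.2.** *Suppose $Z(w)>0$. There are a linear skew-adjoint $T$ with $\|T\|\le1$ and a point $x\ne0$ whose sweep satisfies*
$$\|z_n-x\|^2\ge\tfrac14\bigl(e^{2s_n/e}-1\bigr)\|x\|^2,\qquad s_n=\sum_{j\le n}e^{-\pi/w_j}, \tag{3.2}$$
*for every $n$. Moreover, there are unit vectors $e_j\in H_j$ such that $F=\overline{\operatorname{span}}\{e_j:w_j>0\}$ contains $x$ and the range of $T$.*

*Proof.* Blocks with $w_j=0$ will not be used, so we discard them. Put $\ell_j=e^{-\pi/w_j}$, $s_0=0$ and $I_j=(s_{j-1},s_j)$. Choose unit vectors $e_j\in H_j$, and identify $F$ with a space of step functions in $L^2(\mathbb R)$ by $e_j=\ell_j^{-1/2}\mathbf 1_{I_j}$. The Hilbert transform
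$$\mathcal Hf(t)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(y)}{t-y}\,dy$$
is a skew-adjoint isometry of $L^2(\mathbb R)$. Let $T$ be its compression to $F$, extended by $0$ on $F^\perp$.

Let $b\in F$ take the value $b_j=\pi^{-1}\log_+(e/s_j)$ on $I_j$. Then $b\ne0$ and
$$\|b\|^2\le\pi^{-2}\int_0^e\log^2(e/s)\,ds=2e/\pi^2 .$$
Since $T$ is skew-adjoint, there is $x\in F$ with $Sx=-b$, and $\|x\|\le\|b\|$.

The increments of the sweep from $x$ have the form $d_j=f_j\mathbf 1_{I_j}$. Let $f$ be the function equal to $f_j$ on $I_j$. By (2.2) with $l=0$,
$$f_i\log\frac1{\ell_i}=\pi b_i+\frac1{\ell_i}\int_{I_i}\int_0^{s_{i-1}}\frac{f(y)}{t-y}\,dy\,dt. \tag{3.3}$$

We claim that $f_i\ge g(s_i)$ for all $i$, where $g(s)=e^{s/e-1}$. Suppose that this holds for all smaller indices, so that $f\ge g$ on $(0,s_{i-1})$. Put $\rho=\min\{s_i,e\}\geq \ell_i$. Since $t\le s_i$, the last term in (3.3) is at least
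$$\begin{aligned}\int_0^{s_{i-1}}\frac{g(y)}{s_i-y}\,dy&=g(s_i)\int_{\ell_i}^{s_i}e^{-u/e}\,\frac{du}u\ \ge\ g(s_i)\int_{\ell_i}^{\rho}\Bigl(\frac1u-\frac1e\Bigr)du\\&\ge g(s_i)\Bigl(\log\frac\rho{\ell_i}-1\Bigr)=g(s_i)\Bigl(\log\frac1{\ell_i}-\pi b_i\Bigr).\end{aligned}$$
If $b_i>0$, then $s_i<e$ and $g(s_i)<1$. In all cases (3.3) now gives $f_i\ge g(s_i)$, which proves the claim. Hence
$$\|z_n-x\|^2\ge\int_0^{s_n}g(s)^2\,ds=\frac{e^{2s_n/e}-1}{2e}.$$
As $\|x\|^2\le2e/\pi^2$ and $\pi>e$, (3.2) follows. □

We can now prove the main result.

**Theorem 3.3.** *Let $1\le m\le\infty$ and $w_j\in[0,1]$. With $C=e^{3\pi}\log9$,*
$$\tfrac15\,e^{Z(w)/e}\le A(w)\le3\,e^{CZ(w)}. \tag{3.4}$$
*If $m=\infty$, the following are equivalent:*

*(a) the sweep converges for every nonexpansive $T$ and every $x\in H$;*

*(b) the sweep converges for every linear skew-adjoint $T$ with $\|T\|\le1$ and every $x\in H$;*

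*(c) $\sum_je^{-\pi/w_j}<\infty$.*

*Proof.* Write $Z=Z(w)$ and $\eta=e^{-3\pi}$, and suppose that $Z<\infty$. Call a run $\{l+1,\dots,n\}$ *short* if it is a singleton or if $\sum_{l<j\le n}e^{-\pi/w_j}\le\eta$. On a short run $\|z_n-z_l\|\le\|Sz_l\|$, by Lemma 3.1 or, for a singleton, because $w_n\le1$. Since $S$ is $2$-Lipschitz, it follows that
$$\|Sz_n\|\le3\|Sz_l\|,\qquad\|z_n-x^*\|\le3\|z_l-x^*\|\quad(x^*\in\mathrm{Fix}(T)).$$

Given $n$, divide $\{1,\dots,n\}$ from left to right, closing each piece as soon as its contribution to $Z$ exceeds $\eta$. At most $Z/\eta$ pieces are closed, and each is a union of at most two short runs. What remains is empty or short. Thus $\{1,\dots,n\}$ consists of $N\le1+2Z/\eta$ consecutive short runs, and
$$\|z_n-x\|\le3^N\|Sx\|,\qquad\|z_n-x^*\|\le3^N\|x-x^*\|.$$
The first bound shows that (c) implies (a), whether or not $T$ has a fixed point. The second gives the upper bound in (3.4).

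Clearly (a) implies (b). By Lemma 3.2, (b) implies (c), and $A(w)=\infty$ if $Z=\infty$. For $0<Z<\infty$, the same lemma with $x^*=0$ gives
$$2A(w)\ge A(w)+1\ge\tfrac12\bigl(e^{2Z/e}-1\bigr)^{1/2}.$$
Hence $17A(w)^2\ge e^{2Z/e}$, which yields the lower bound. The case $Z=0$ is trivial. □

For example, stepsizes equal to $c/\log j$ for large $j$ satisfy (c) if and only if $c<\pi$. At the boundary, $w_j=\pi/(\log j+\beta\log\log j)$ satisfies (c) if and only if $\beta>1$. Strong monotonicity of $S$ does not remove the obstruction, since $\langle Sx,x\rangle=\|x\|^2$ in (b). Strict contractivity only changes the constant.

**Corollary 3.4.** *Let $m=\infty$ and $0<q\le1$. The sweep converges for every $q$-Lipschitz $T$ and every $x$ if and only if $\sum_je^{-\pi/(qw_j)}<\infty$. In particular, this fails for every constant positive stepsize, however small $q$ is.*

*Proof.* Fix $x$. The formula $\widetilde Tz=x+(Tz-x)/q$ defines a bijection from $q$-Lipschitz mappings to nonexpansive ones. Since $d_j=w_jP_j(Tz_{j-1}-x)$, the sweep of $T$ with stepsizes $w$ is the sweep of $\widetilde T$ with stepsizes $qw$. Apply Theorem 3.3. □

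For the equal stepsizes of (1.2), the exponential rate in (3.4) can be found exactly. We use Gauss's formula for the arithmetic-geometric mean [3, Chapter 1] in the form
$$\frac1{\mathrm{AGM}(\lambda+1,\lambda-1)}=\int\frac{d\nu(\zeta)}{|\lambda-\zeta|},\qquad\lambda>1,$$
where $\nu$ is normalized arc length on the unit circle. This quantity decreases strictly from $\infty$ to $0$ as $\lambda$ increases.

**Theorem 3.5.** *Fix $\alpha\in(0,1]$, and let $A_m$ be the amplification for any decomposition into $m<\infty$ nonzero blocks with all $w_j=\alpha$. Then $A_m^{1/m}\to\lambda$ as $m\to\infty$, where $\lambda>1$ solves $\mathrm{AGM}(\lambda+1,\lambda-1)=\alpha$.*

*Proof.* For $0<r<1$, put $\varphi(\zeta)=\sum_{n\ge1}r^n\zeta^n$ and $\chi(r)=\int|\varphi|\,d\nu$. By Gauss's formula, $\chi$ is strictly increasing and $\chi(1/\lambda)=1/\alpha$.

Let $r<1/\lambda$ and $u_j=r^j\|d_j\|$. Pair (2.2), for $l=0$, with $r^{2j}d_j/\alpha$ and sum. Lemma 2.3 gives
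$$\alpha^{-1}\|u\|^2\le\|u\|\,\|Sx\|+\bigl\|(u_iu_jr^{i-j}\mathbf 1_{j<i})_{i,j}\bigr\|_1 .$$
The last matrix is $\int\varphi(\zeta)\,(u_i\zeta^{-i}u_j\zeta^{j})_{i,j}\,d\nu$, so its trace norm is at most $\chi(r)\|u\|^2$. Therefore
$$\|z_m-x\|\le r^{-m}\|u\|\le\frac{\alpha r^{-m}}{1-\alpha\chi(r)}\|Sx\|,$$
and $\limsup A_m^{1/m}\le1/r$.

Now let $1/\lambda<r<1$ and $q=1/(\alpha\chi(r))<1$. The numbers $t_n=q\int\zeta^n\,\overline\varphi/|\varphi|\,d\nu$, $n\in\mathbb Z$, are real, with $|t_n|\le q$ and $\sum_{n\ge1}t_nr^n=1/\alpha$. Choose unit vectors $e_j\in H_j$. Let $T$ have the Toeplitz matrix $(t_{i-j})$ on their span and vanish on its complement, so that $\|T\|\le q$. Take $x$ with $Sx=-e_1$; then $\|x\|\le1/(1-q)$. The increments are $d_i=f_ie_i$, where
$$f_i=\alpha\Bigl(\delta_{i1}+\sum_{j<i}t_{i-j}f_j\Bigr).$$
Multiplying by $r^i/\alpha$ and summing over $i\le m$, we find
$$r=\sum_{j\le m}r^jf_j\sum_{n>m-j}t_nr^n\le\frac{r^{m+1}}{1-r}\sqrt m\,\|z_m-x\| .$$
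Thus $\liminf A_m^{1/m}\ge1/r$. Let $r\to1/\lambda$ in both bounds. □

The classical asymptotics of the arithmetic-geometric mean [3] give $\lambda-1\sim8e^{-\pi/\alpha}$ as $\alpha\to0$. Estimating the coordinate steps one at a time, as in [4, Proposition 2.2], gives instead a base $1+\alpha L$, where $L\le2$ is a common Lipschitz constant of the $S_j$.

## 4. An extension of [13, Theorem 3.3]

We now iterate the sweep. For $m<\infty$ and $w_j\equiv1$, the next result is Theorem 1.1.

**Theorem 4.1.** *Let $1\le m\le\infty$, $w_j\in(0,1]$ and $Z(w)<\infty$, and let $\alpha_k\in(0,1)$ satisfy (1.3). Suppose that $T$ is nonexpansive and that*
$$\sum_j\frac{\|P_j(x^0-x^*)\|^2}{w_j}<\infty\quad\text{for some }x^*\in\mathrm{Fix}(T). \tag{4.1}$$
*Then the iterates $x^{k+1}=E^{\alpha_kw}x^k$ are well defined and converge weakly to a fixed point of $T$. The convergence is strong if every $H_j$ is finite-dimensional.*

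*Proof.* The iterates exist by Theorem 3.3. Translate so that $x^*=0$. Put $W=\sum_jw_jP_j$, and let $H_w$ be the Hilbert space of those $u\in H$ for which
$$|u|^2:=\sum_j\|P_ju\|^2/w_j<\infty,$$
with inner product $[\cdot,\cdot]$. For $y\in H$ and $u\in H_w$ we have $|Wy|\le\|y\|$ and $[Wy,u]=\langle y,u\rangle$. Hence $WS$ satisfies (2.3) in $H_w$. Equivalently, $U=I-WS$ is nonexpansive on $H_w$. Its fixed point set is $\mathrm{Fix}(T)\cap H_w$.

Consider one sweep with stepsizes $\alpha w$, $0<\alpha<1$, from $x\in H_w$, and put $d=E^{\alpha w}x-x$. Apply (3.1) to this sweep, and then Lemma 2.4 with the stepsizes $w$. This gives
$$(\alpha^{-1}-1)\,|z_n-x|^2\le\|d\|\,\|Sx\|+\bigl(2+\pi^{-1}\log_+Z(w)\bigr)\|d\|^2$$
for every $n$. Thus $d\in H_w$, and all iterates lie in $H_w$.

By (2.2), $d=-\alpha(s-r)$, where $s=WSx$ and $r\in H_w$ has components $P_jr=w_jP_j(Tz_{j-1}-Tx)$. We claim that
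$$|r|\le\Lambda|d|,\qquad\Lambda=6+\tfrac2\pi\log_+Z(w). \tag{4.2}$$
Let $v\in H_w$. For $j\le n$, put $a_j=\|P_jv\|$, $b_j=\|d_j\|$ and $c_j=(a_j^2+b_j^2)^{1/2}$. The matrix $V(a,b)$ is obtained from $V(c,c)$ by multiplying on both sides by diagonal contractions. Lemmas 2.3 and 2.4 therefore give
$$\sum_{j\le n}\langle P_jv,Tz_{j-1}-Tx\rangle\le\|V(c,c)\|_1\le\tfrac\Lambda2\bigl(|v|^2+|d|^2\bigr).$$
So $[v,r]\le\frac\Lambda2(|v|^2+|d|^2)$. Replacing $v$ by $r/\Lambda$ proves (4.2).

Suppose now that $\alpha\le\min\{1/16,1/(2\Lambda)\}$. Then (4.2) gives $|d|\le2\alpha|s|$ and $|r|\le2\alpha\Lambda|s|$. For $u\in\mathrm{Fix}(U)$,
$$\begin{aligned}|x+d-u|^2&\le|x-u|^2-\alpha|s|^2+4\alpha^2\Lambda|s|\,|x-u|+4\alpha^2|s|^2\\&\le(1+16\Lambda^2\alpha^3)\,|x-u|^2-\tfrac\alpha2|s|^2 .\end{aligned}$$

The rest follows the argument of [13]. The last inequality applies to $x=x^k$ and $\alpha=\alpha_k$ for all large $k$. Since $\sum\alpha_k^3<\infty$, it shows that $\lim_k|x^k-u|$ exists and that $\sum\alpha_k|s^k|^2<\infty$, where $s^k=WSx^k$. The sequence $(s^k)$ is bounded in $H_w$, and $|s^{k+1}-s^k|\le2|x^{k+1}-x^k|=O(\alpha_k)$. Lemma 2.1 gives $|s^k|\to0$. By Lemma 2.2, $(x^k)$ converges weakly in $H_w$ to a fixed point of $T$.

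The inclusion $H_w\to H$ is bounded. If all blocks are finite-dimensional, it is compact, because either $m<\infty$ or $w_j\to0$. This gives both conclusions. □

To see that (4.1) is needed, we couple a fast block to a slow one. Let $m=\infty$, fix unit vectors $e_j\in H_j$, and allow an arbitrary stepsize $\alpha_{k,j}\in[0,1]$ on block $j$ in sweep $k\ge0$.

**Lemma 4.2.** *Let $i<j$ and $M\ge1$. Suppose that, for some $K$,*
$$\sum_{k<K}\alpha_{k,i}>16M^2,\qquad\sum_{k<K}\alpha_{k,j}\le\tfrac12 .$$
*There is a nontrivial rotation of $\operatorname{span}\{e_i,e_j\}$ for which the iterates from $x^0=e_j$ satisfy $\max_{k\le K}\|x^k\|>M$.*

*Proof.* Choose $\theta\in(0,\pi)$ with $t:=\tan(\theta/2)=1/(4M)$, and put $\sigma=\sin\theta\in[t,2t]$. For the rotation by $\theta$ in the appropriate direction, the iterates $x^k=\xi_ke_i+\eta_ke_j$ obey
$$\xi_{k+1}=\xi_k+\alpha_{k,i}\,\sigma(\eta_k-t\xi_k),\qquad\eta_{k+1}=\eta_k-\alpha_{k,j}\,\sigma(\xi_{k+1}+t\eta_k).$$
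Suppose that $\xi_k\le M$ for all $k\le K$. If $k<K$, $\xi_k\ge0$ and $|\eta_k-1|\le\frac12$, then
$$\xi_{k+1}-\xi_k\ge\frac{\alpha_{k,i}}{16M},\qquad|\eta_{k+1}-\eta_k|\le\alpha_{k,j}.$$
By induction these inequalities hold for all $k<K$. Hence $\xi_K>M$, a contradiction. □

**Theorem 4.3.** *Let $m=\infty$.*

*(i) For every array $\alpha_{k,j}\in[0,1]$, there are a linear nonexpansive $T$ with $\mathrm{Fix}(T)=\{0\}$ and a point $x^0$ such that either some sweep diverges or $(x^k)$ does not converge weakly to $0$.*

*(ii) Let $\alpha_{k,j}=\alpha_kw_j$, where $w_j\in(0,1]$, $\alpha_k\in(0,1)$ and $\sum\alpha_k=\infty$. Let $\omega_j\ge1$ satisfy $\inf_j\omega_jw_j=0$. Then there are a linear nonexpansive $T$ with $\mathrm{Fix}(T)=\{0\}$ and a point $x^0$ with $\sum_j\omega_j\|P_jx^0\|^2<\infty$ such that $(x^k)$ is unbounded.*

*Proof.* Both parts use the following construction. Suppose that $i_1<j_1<i_2<j_2<\cdots$, and that each pair $(i_r,j_r)$ satisfies the hypothesis of Lemma 4.2 with a number $M_r$. Let $T$ be the direct sum of the corresponding rotations, extended by $0$. Then $\mathrm{Fix}(T)=\{0\}$. Every sweep converges, since it acts separately on each plane, with norm at most $9$. For $x^0=\sum_rc_re_{j_r}$ with positive square-summable $(c_r)$, we have $\sup_k\|x^k\|\ge c_rM_r$ for every $r$.

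(i) Suppose first that some row of the array has $Z=\infty$, and let row $k$ be the first such row. Choose $J$ so that
$$\sum_{j>J}e^{-\pi/\alpha_{l,j}}\le e^{-6\pi}\quad\text{for all }l<k.$$
Take $T$, $x$ and $F$ from Lemma 3.2 for the stepsizes $\alpha_{k,j}\mathbf 1_{j>J}$. Sweeps starting in $F$ stay in $F$ and do not move the first $J$ blocks. By Lemma 3.1 with $\beta=4$, each sweep $l<k$ acts on $F$ as a linear operator within distance $\frac12$ of the identity, and so is invertible on $F$. We can therefore choose $x^0\in F$ with $x^k=x$. Sweep $k$ then diverges.

Otherwise $\alpha_{k,j}\to0$ as $j\to\infty$, for each $k$. If $\sum_k\alpha_{k,i}<\infty$ for some $i$, take $T=\frac12I$ and $x^0=e_i$; the iterates converge to a nonzero point. In the remaining case put $M_r=4^r$. Having chosen $i_r$ larger than all earlier indices, choose first $K$ and then $j_r>i_r$ so that the hypothesis of Lemma 4.2 holds. With $c_r=2^{-r}$, the iterates are unbounded and so do not converge weakly.

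(ii) Having chosen $i_r$ larger than all earlier indices, choose $j_r>i_r$ such that
$$M_r^2:=\frac{w_{i_r}}{34\,w_{j_r}}\ge16^r\omega_{j_r}.$$
Let $K$ be minimal with $w_{i_r}\sum_{k<K}\alpha_k>16M_r^2$. The left-hand side is then at most $17M_r^2$, so $w_{j_r}\sum_{k<K}\alpha_k\le\frac12$. Thus Lemma 4.2 applies. With $c_r=2^{-r}\omega_{j_r}^{-1/2}$ we get $\sum_r\omega_{j_r}c_r^2<\infty$ and $c_rM_r\ge2^r$. □

**Corollary 4.4.** *Let the blocks be the lines spanned by an orthonormal basis $(e_j)_{j\ge1}$, and let $\alpha_{k,j}=(k+2)^{-\tau}/\log(j+2)$ with $\frac13<\tau\le1$. If $T$ is nonexpansive and*
$$\sum_j\langle x^0-x^*,e_j\rangle^2\log(j+2)<\infty$$
*for some $x^*\in\mathrm{Fix}(T)$, then $(x^k)$ converges strongly to a fixed point of $T$.*

*Proof.* Apply Theorem 4.1 with $w_j=1/\log(j+2)$, for which $Z(w)=\sum_j(j+2)^{-\pi}<\infty$. □

**Remark 4.5.** For stepsizes of the product form in Theorem 4.3(ii), the logarithm in Corollary 4.4 is optimal among nondecreasing weights $\omega_j\ge1$. If the first sweep is to converge for all nonexpansive $T$ and all starting points, Theorem 3.3 requires $Z(\alpha_0w)<\infty$. If the algorithm is to converge whenever $\sum_j\omega_j\|P_j(x^0-x^*)\|^2<\infty$, Theorem 4.3(ii) requires $\inf_j\omega_jw_j>0$. Together these give $\sum_je^{-c\omega_j}<\infty$ for some $c>0$, and hence $\liminf_j\omega_j/\log j>0$.

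**Remark 4.6.** We have not determined the best constants in the exponents of (3.4) for unequal stepsizes. Nor do we know whether (4.1) can be omitted from Theorem 4.1 when $T$ is a strict contraction. The rotations used for Theorem 4.3(ii) have Lipschitz constant $1$ and do not decide this.
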